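# A Dimension-Free Strategy for Safe Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a strategy, ReSLB, for linear bandits with $U$ unknown round-wise constraints, and use it to determine the long-run price of not knowing the constraints of a linear program. For polytopes in $\mathbb R^d$, existing bounds place this price between $\sqrt T$ and $d\sqrt T$. We show that it does not depend on $d$.

On every program with a unique optimum, with probability $1-\delta$, the regret of ReSLB in both efficacy and safety is $O(\sqrt{T\log(U\log T/\delta)})$, plus a term independent of $T$. The bound holds round by round, and in that form it is optimal up to a universal constant. It requires no known safe action, Slater condition, non-degeneracy or knowledge of gaps. It also refutes the $\Omega(d\sqrt T)$ lower bound for large-gap instances stated by Chen, Gangrade and Saligrama. On non-degenerate programs, the learner can further choose to become exactly safe, or at least as effective as the optimum, after finitely many rounds. On arbitrary convex domains, the same polynomial-time algorithm keeps every action within $\tilde O(d/\sqrt t)$ of being safe and optimal.

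## 1 Introduction

A learner in a linear bandit problem repeatedly picks an action $x_t$ from a set $\mathcal K\subset\mathbb R^d$ and sees a noisy value of $\langle\theta^*,x_t\rangle$. The worst-case regret is of order $d\sqrt T$. On a fixed polytope it is only polylogarithmic in $T$, because the task reduces to identifying a vertex [DHK08; APS11].

In the safe version of the problem, each action should also satisfy $U$ linear constraints that are observed only through noise. Chen, Gangrade and Saligrama [CGS22] charge each round for the larger of its inefficiency and its constraint violation. They show that their doubly optimistic algorithm, DOSLB, has regret $\tilde O(d\sqrt T)$. They also show that polytopes no longer permit logarithmic regret, since the optimal vertex must now be located as well as identified. We ask what locating it really costs.

**Dose Finding.** Suppose a treatment mixes $d$ compounds and $U$ side-effects are monitored. If the cost is $d\sqrt T$, then controlling side-effects to precision $\epsilon$ takes $d^2/\epsilon^2$ patients, even when it is clear which side-effects limit the dose. Moreover, a cumulative bound allows a severely unsafe dose at any point of the trial. One would like a guarantee for each patient that does not deteriorate with the number of compounds.

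**Prior Works.** The revised version [GCS24] of [CGS22] bounds the violation on polytopes by $\tilde O(d\sqrt T)$, and states a lower bound of $\Omega(\sqrt T)$ in place of the original $\Omega(d\sqrt T)$. The polynomial-time method R-COLTS [GS25] attains $\tilde O(d^{3/2}\sqrt T)$. Pessimistic methods [AAT19; MAAT21; PGBJ21] need a strictly safe starting action, and their regret bounds also grow with $d$. §A discusses these and other works.

**Proposed ReSLB Algorithm.** ReSLB (Reusing Slopes in Linear Bandits) estimates the *slopes* of the unknown functions and their *values at one point* by separate experiments. Only the first experiment has a cost that depends on $d$. On polytopes, we show that it is needed only finitely often.

**Proposed Guarantee.** We bound the loss of every single round. Put
$$\Lambda_t:=\log\frac{(U+2)\log(3t)}{\delta}.$$
After a gap-dependent burn-in, the action of round $t$ has inefficiency and violation $O(\sqrt{\Lambda_t/t})$. This is the accuracy with which one can track $U$ scalar means.

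| Method | Leading term of regret on polytopes | Bound for each round | Computation |
|---|---|---|---|
| DOSLB [CGS22; GCS24] | $\tilde O(d\sqrt T)$ | no | non-convex programs |
| R-COLTS [GS25] | $\tilde O(d^{3/2}\sqrt T)$ | no | polynomial |
| ReSLB | $O(\sqrt{T\Lambda_T})$ | yes | polynomial |

**Technical Novelty.** Near the unique optimum of a linear program, the sets of actions with loss at most $s$ are scaled copies of one another. Halving $s$ therefore halves the error that a fixed slope estimate makes across the set, so old slopes stay accurate enough forever.

There are two obstacles to using this. First, without a Slater condition the learner may have no useful lower bound on the optimal value, so it cannot find these sets by elimination. We instead lower a reward level from above, and prove that the model has small *relative* error on the whole domain. Second, the learner must decide when to stop measuring slopes without knowing any gap. A test of accuracy alone could pass for a long time and then fail, bringing the factor $d$ back. A second, combinatorial test forces every failure to occur early.

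## 2 Problem Setup

We write $[a:b]=\{a,\dots,b\}$ and $\|z\|_V=\sqrt{\langle z,Vz\rangle}$. Sums and multiples of sets are taken elementwise. The letters $C,c$ denote positive universal constants.

**Setting.** The learner knows a compact convex set $\mathcal K\subset\mathbb R^d$ with at least two points, and levels $\alpha^1,\dots,\alpha^U$. The vectors $\theta^*=a^0$ and $a^1,\dots,a^U$ are hidden. Let
$$f(x)=\langle\theta^*,x\rangle,\qquad g_i(x)=\langle a^i,x\rangle-\alpha^i,\qquad g=\max(0,g_1,\dots,g_U).$$
We assume that the program $\max\{f(x):x\in\mathcal K,\ g(x)=0\}$ is feasible. Its value is $f^*$, and $x^*$ is a maximiser.

**Play.** In round $t$, the learner picks $x_t\in\mathcal K$ using the past and its own randomness. It observes $\langle a^i,x_t\rangle+\gamma^i_t$ for each $i\in[0:U]$.

**Regret.** The loss of an action, and the regret of [CGS22], are
$$\ell(x)=\max\big(f^*-f(x),\,g(x)\big),\qquad \mathrm{Regret}_T=\sum_{t\le T}\ell(x_t).$$
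We set $\mathcal K_s=\{x\in\mathcal K:\ell(x)\le s\}$. A positive sequence $(c_t)$ is an *envelope* for an algorithm on a class of instances if $\mathbb P(\forall t:\ell(x_t)\le c_t)\ge1-\delta$ on every instance of the class.

**Assumptions.** The following hold throughout. They imply $0\le\ell\le2$ on $\mathcal K$.

- **Assumption 2.1.** (Boundedness) $\mathcal K$ and $a^0,\dots,a^U$ lie in the Euclidean unit ball.
- **Assumption 2.2.** (Noise) Given the past, the learner's random choices so far and $x_t$, each $\gamma_t^i$ satisfies $\mathbb E e^{\xi\gamma^i_t}\le e^{\xi^2/2}$ for all real $\xi$. The noises may be dependent across $i$.

## 3 Method: Reusing Slopes and Refreshing Values

### 3.1 Surveys

Slopes are measured by an experiment that we call a *survey*. The following lemma is proved in §B.

**Lemma 3.1.** Let $P\subset\mathcal K$ be compact and nonempty, $\eta\in(0,1]$ and $p\in(0,1/8]$. A randomised procedure uses $\mathrm{poly}(d,1/p)$ linear optimisations over $P$ to list at most $Cd(d+\log(1/p))/\eta^2$ points of $P$. If the list is played, then with probability at least $1-(U+2)p$ the least squares estimates from these rounds satisfy
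$$|\langle\hat a^i-a^i,x\rangle|\le\eta\qquad\text{for all }x\in P,\ i\in[0:U].$$

### 3.2 The ReSLB algorithm

The algorithm maintains an *anchor* $y$, a scale $s$ and a reward depth $r$. It also maintains a *model*, consisting of affine functions $\hat f,\hat g_1,\dots,\hat g_U$. We write $\hat g=\max(0,\hat g_1,\dots,\hat g_U)$.

> **Algorithm 1: ReSLB($\delta$).** Let $\kappa=1/6000$ and pick any $y\in\mathcal K$. In epoch $k=0,1,\dots$, set $s=r=s_k:=2^{1-k}$ and $\delta_k=\delta/((U+2)(k+2)^3)$.
>
> 1. *Probe.* Set $w=y$. Play $w$ for $m_k=\lceil2\log(2/\delta_k)/(\kappa s)^2\rceil$ rounds. Let $\bar b^0,\dots,\bar b^U$ be the mean feedbacks.
> 2. *Region.* Set $P=\{x\in\mathcal K:\hat g(x)\le3s,\ \hat f(x)\ge\hat f(y)-r-s\}$. If there is no model yet, set $P=\mathcal K$.
> 3. *Slopes.* If the reuse test passes, keep the current $\hat a^i$. Otherwise replace them by surveying $P$ with $\eta=\kappa s/8$ and $p=\delta_k$.
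> 4. *Refit.* Set $\hat f(x)=\bar b^0+\langle\hat a^0,x-w\rangle$ and $\hat g_i(x)=\bar b^i+\langle\hat a^i,x-w\rangle-\alpha^i$.
> 5. *Update.* Let $z$ maximise $\hat f$ over $\{x\in\mathcal K:\hat g(x)\le s/4\}$. If $z$ exists and $\hat f(z)\ge\hat f(y)-3r$, *accept*: set $y=z$ and end the epoch. Otherwise *reject*: double $r$ and return to step 2.

One pass through steps 2–5 is a *stage*. If $P$ is ever empty or $r$ exceeds $2$, the algorithm plays $y$ forever. This happens only if an estimate has failed.

**The reuse test.** The test is run only when $\mathcal K$ is a polytope given by known inequalities $g_j(x)=\langle a^j,x\rangle-\alpha^j\le0$, $j\in[U+1:M]$. On other domains it always fails. For known constraints put $\hat g_j=g_j$ and $\iota_j=0$. For unknown ones put $\iota_j=1$. The *label* of a region is
$$J(P)=\{j\in[1:M]:\hat g_j(x)=3s\iota_j\text{ for some }x\in P\},$$
computed with the model that defined $P$.

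Every survey except the first stores its region, scale and label as the *reference* $(P^\circ,s^\circ,J^\circ)$, overwriting the previous one. The test passes if a reference exists and both of the following hold.

- **(T1)** $P$ is contained in a translate of $4(s/s^\circ)P^\circ$.
- **(T2)** Some $x\in\mathcal K\cap(2y-P)$ has $\hat g(x)\le s$ and $\hat g_j(x)\ge-\iota_js$ for all $j\in J^\circ$.

Condition (T1) ensures that the old slopes are accurate on $P$. Condition (T2) checks that the constraints which shaped the reference could still all be active at the optimum.

**The conservative variant.** This variant changes only step 1, and only for $k\ge1$. It looks for $v\in\mathcal K$ such that $w=2y-v$ lies in $\mathcal K$ and
$$\hat g(v)\le1.8s,\qquad\hat f(v)\ge\hat f(y)-s/2,\qquad\hat g_i(w)\le-s/5\quad\forall i\in[1:U].\tag{1}$$
It probes this $w$ if there is one, and probes $w=y$ otherwise.

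## 4 Round-wise Bounds for General Convex Domains

**Theorem 4.1.** With probability at least $1-\delta$, the actions of ReSLB($\delta$) satisfy
$$\ell(x_t)\le C\sqrt{\frac{d(d+\Lambda_t)\log(3t)}{t}}\qquad\text{for every }t\ge1.$$

The proof (§C.1) shows that every action of epoch $k$ has loss at most $4s_k$. Summing over $t$ recovers the $\tilde O(d\sqrt T)$ regret of DOSLB, which is minimax optimal up to logarithms [LS20, Ch. 24].

**Lower Bound.** Neither the factor $\sqrt{\log t}$ nor the convexity of the domain can be removed (§D.2).

**Proposition 4.2.** Let $\delta\le1/16$ and $U=1$, and let the noise be independent standard Gaussian.

(a) No algorithm has an envelope $c_t=o(\sqrt{\log t/t})$ on the class of all feasible instances with $\mathcal K=[0,1]$.

(b) No algorithm has an envelope $c_t\to0$ on the class of all feasible instances with the non-convex domain $\{e_1,e_2,e_3\}\subset\mathbb R^3$.

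## 5 Dimension-Free Bounds for Polytopal Domains

**Assumption 5.1.** $\mathcal K$ is a polytope given as in §3.2, and $x^*$ is unique.

The program may be degenerate, and its feasible set may have empty interior. In particular, unknown equality constraints are allowed.

### 5.1 Structural Behaviour of ReSLB

Let $J^*=\{j\in[1:M]:g_j(x^*)=0\}$ be the set of active constraints. The *local shape* of the program is
$$\Sigma=\{u\in\mathbb R^d:\ \langle a^j,u\rangle\le\iota_j\ \ \forall j\in J^*,\ \ \langle\theta^*,u\rangle\ge-1\}.$$
By definition, $0\in\Sigma$ and $\mathcal K_s\subset x^*+s\Sigma$ for all $s>0$.

Below, $\mathcal E$ is the event that all probe means are accurate to $\kappa s$ and all surveys attain their prescribed accuracy. We show in §C that $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma 5.2.** On $\mathcal E$, every stage after the first with $J(P)\subset J^*$ satisfies
$$y+s\Sigma\ \subset\ P\ \subset\ x^*+4s\Sigma.$$

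Thus all regions that touch only active constraints have the same shape, up to a factor of $4$.

### 5.2 Gaps

**Definition 5.3.** The *separation* of the program is
$$\Delta=\min\{s\ge0:\ g_j(x)\ge-\iota_js\text{ for some }x\in\mathcal K_s,\ j\notin J^*\}.$$
Its *sensitivity* is $L=\max_{u\in\Sigma}\langle\theta^*,u\rangle$, and its *gap* is $\Xi_*=\Delta/(1+L)$.

The separation is the precision at which good actions stay clear of all inactive constraints. By duality, $L$ is the least $\ell_1$-norm of optimal multipliers for the unknown constraints.

**Example.** Maximise $x$ over $[0,1]$ under the unknown constraint $x/2\le1/4$. Then $\Sigma=[-1,2]$, $\Delta=1/4$, $L=2$ and $\Xi_*=1/12$.

Let $\Xi$ denote the gap of [CGS22, Def. 5.13], the minimum there being taken over suboptimal index sets.

**Lemma 5.4.** We have $0<\Delta\le2$, and $\mathcal K_s=x^*+s\Sigma$ for all $s\le\Delta$. Hence $\Sigma$ is bounded and $\Xi_*\ge\Delta^2/4$. If $|J^*|=d$, then $\Delta\ge\Xi$.

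### 5.3 Results

The main step is that the algorithm stops surveying as soon as its scale falls below the gap.

**Lemma 5.5.** Let $k_0$ be the first epoch with $4s_k<\Xi_*$. On $\mathcal E$, neither variant of ReSLB performs a survey after the first stage of epoch $k_0$.

Define $H=d\,(d+\Lambda_{2/\Xi_*})\log(6/\Xi_*)=\tilde O(d^2)$ and $t_0=CH/\Xi_*^2$, with $C$ large enough.

**Theorem 5.6 (Main result).** Under Assumption 5.1, with probability at least $1-\delta$, ReSLB($\delta$) satisfies
$$\ell(x_t)\le C\sqrt{\Lambda_t/t}\quad\forall t>t_0,\qquad\qquad\mathrm{Regret}_T\le C\sqrt{T\Lambda_T}+\frac{CH}{\Xi_*}\quad\forall T.$$

The closing section of [CGS22] asks whether one can explore aggressively and then play conservatively near the optimum. Under their non-degeneracy assumption, either of the two losses can be switched off, and the other remains dimension-free.

**Theorem 5.7.** Suppose also that $|J^*|=d$. Each of the following holds with probability at least $1-\delta$.

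(a) ReSLB has $f(x_t)\ge f^*$ for all $t>t_0$, and $\sum_{t\ge1}(f^*-f(x_t))_+\le CH/\Xi_*$. For every $\epsilon\in(0,1]$, its $\epsilon$-relaxed regret satisfies
$$\sum_{t\ge1}\max\big(f^*-f(x_t),(g(x_t)-\epsilon)_+\big)\le C\Big(\frac H{\Xi_*}+\frac{\Lambda_{1/\epsilon}}\epsilon\Big).$$

(b) The conservative variant has $g(x_t)=0$ and $f^*-f(x_t)\le C(1+L)\sqrt{\Lambda_t/t}$ for all $t>t_0$. Its total violation is $\sum_{t\ge1}g(x_t)\le CH/\Xi_*$.

**Remarks.** The relaxed regret bound of [CGS22, Thm. 5.17] is $O(d^2\log^2T\,(1/\Xi+1/\epsilon))$. Part (a) removes the horizon from both terms and the dimension from the second. The price is a possible factor $1+L$ in the first.

Theorem 5.3 of [CGS22] asserts, for every $d$ and $T$, regret $\Omega(d\sqrt T)$ on instances with gaps $\Omega(1)$. Its construction has $d$ unknown constraints. Under the assumptions of that paper, Lemma 5.4 gives $\Xi_*\ge\Xi^2/4$. With $U\le d$, $T=d^4$ and $\delta=1/T$, Theorem 5.6 then bounds the expected regret on all such instances by $\tilde O(d^2)$, whereas $d\sqrt T=d^3$. So the factor $d$ in that assertion is incorrect. The one-dimensional $\Omega(\sqrt T)$ bound is unaffected.

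Finally, both terms of $\Lambda_t$ are necessary, however long a burn-in is allowed (§D.1).

**Theorem 5.8.** For each $U\ge1$, there is a family of instances on a fixed box in dimension $d=U+1$, with Gaussian noise, $|J^*|=d$ and $\Xi_*\ge1/(32U^2)$, for which the following holds. If $\delta\le1/32$ and some algorithm has an envelope $c_t\to0$ on the family, then
$$c_t\ge c\sqrt{\log(U/\delta)/t}\ \text{ for all large }t,\qquad c_t\ge c\sqrt{\log\log t/t}\ \text{ for infinitely many }t.$$

## 6 Computation

The first $T$ rounds contain $O(\log^2T)$ stages. Each stage needs $\mathrm{poly}(d,U,\log T,1/\delta)$ linear optimisations over $\mathcal K$ intersected with at most $U+1$ half-spaces. We assume that these are solved exactly. On a polytope they are linear programs.

The label takes $M$ more linear programs, and (T2) and (1) take one each. For (T1), write $P^\circ=\{x:\langle G_j,x\rangle\le\beta_j\ \forall j\}$. The condition holds exactly when the linear system
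$$\max_{x\in P}\langle G_j,x\rangle-\langle G_j,b\rangle\le4(s/s^\circ)\beta_j\quad\forall j$$
has a solution $b$. We have not optimised the constants, and we report no simulations.

## 7 Discussion

For linear programs with a unique optimum, dimension affects the cost of finding the right neighbourhood, but not the continuing cost of locating the optimum within it. Some geometric hypothesis is needed for this. On a ball, regret of order $d\sqrt T$ is locally unavoidable even when all constraints are known [ZHC25].

We have not determined the optimal burn-in term, and in particular whether its factor $1+L$ is necessary. When the optimum is not unique, we prove only Theorem 4.1. It would be interesting to know whether the dimension of the optimal face can then replace $d$.

## A A More Detailed Look at Related Work

The closest dimension-free result is due to Hutchinson et al. [HTA24]. They obtain a leading term $\tilde O(\sqrt T)$ with no violation, for one constraint and a strictly safe origin. They require a known reward gap between $x^*$ and all feasible actions in other directions, which reduces the problem to one dimension. That gap is zero whenever the feasible set is convex and contains a point off the line through $0$ and $x^*$.

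Envelopes are the uniform last-iterate guarantees of Liu et al. [LLWY24]. Without unknown constraints, they obtain $\tilde O(d^{3/2}/\sqrt t)$ for linear bandits using an optimisation oracle. They also obtain envelopes for finitely many arms, in contrast to Proposition 4.2(b). The recent last-iterate analysis of constrained MDPs in [Tra+26] uses Slater's condition.

Several of our ingredients have precedents.

- Stochastic approximation has long exploited the fact that a rough slope suffices for root finding at the parametric rate [LR79].
- Approaching a constrained optimal value from the optimistic side is the idea of level methods [LNN95].
- Scaling actions towards a good point appears in [HTA24; GS25].
- Test (T2) adapts the noisy association of [CGS22].
- Surveys combine Gaussian-width designs [KJKJ20; WKJ21], Wynn's iteration [Wyn70] and norm maximisation along random directions [Bri+01]. Gaussian directions are also used for efficient unconstrained exploration in [ERS27].
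- The iterated logarithm in Theorem 5.8 is in the spirit of [Far64].

## B Preliminaries

We use two published results.

**Fact B.1** [AK08]. If a compact set $P$ spans $\mathbb R^m$, then $\mathrm{poly}(m)$ linear optimisations over $P$ find $m$ of its points such that every point of $P$ is a linear combination of them with coefficients in $[-2,2]$.

**Fact B.2** (Talagrand's comparison inequality [Ver18, §8.6]). Let $\xi$ be a random vector with $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$. Let $G$ be standard Gaussian, and let $S$ be bounded and symmetric. For $z\ge0$, with probability at least $1-2e^{-z^2}$,
$$\sup_{v\in S}\langle\xi,v\rangle\le C\Big(\mathbb E\sup_{v\in S}\langle G,v\rangle+z\sup_{v\in S}\|v\|\Big).$$

**Proof of Lemma 3.1.** We work in the span of $P$, which $O(d^2)$ linear optimisations identify. Let $m$ be its dimension. The case $m=0$ is trivial. For a finitely supported law $\pi$ on $P$, put $V_\pi=\sum_x\pi(x)xx^\top$.

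*The design.* Start with the uniform law on the points of Fact B.1. In the basis that they form, $\det V_\pi=m^{-m}$ initially. Every law has $\operatorname{tr}V_\pi\le4m$ in this basis, and hence $\det V_\pi\le4^m$.

For standard Gaussian $G$, let $x(G)$ maximise $|\langle G,V_\pi^{-1/2}x\rangle|$ over $P$. Call $x$ *long* if $\|x\|^2_{V_\pi^{-1}}>4m$. Put $R=1+\lceil3m\log4m\rceil$, and draw $\lceil p^{-1}\log(R/p)\rceil$ independent copies of $x(G)$. If none is long, stop. Otherwise multiply $\pi$ by $1-\frac1{2m}$, add mass $\frac1{2m}$ at a long point, and repeat.

By the matrix-determinant lemma, an update multiplies $\det V_\pi$ by at least $3(1-\frac1{2m})^m\ge3/2$. So at most $R$ laws are tested. A law with $\mathbb P(x(G)\text{ is long})>p$ passes with probability at most $p/R$. Thus, with probability at least $1-p$, the final law has $\mathbb P(x(G)\text{ is long})\le p$. Fix such a law.

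*Its width.* Let $S=V_\pi^{-1/2}(P\cup-P)$, $W=\sup_{v\in S}\langle G,v\rangle$ and $\rho=\sup_{v\in S}\|v\|$. If $x(G)$ is not long, then $W\le2\sqrt m\|G\|$. Hence
$$\mathbb P(W>b)\le2p\le1/4,\qquad\text{where }b=2\sqrt m\big(\sqrt m+\sqrt{2\log(1/p)}\big).$$
Since $W\ge\rho|Z|$ for a standard normal $Z$, this gives $\rho\sqrt{\log(1/p)}\le Cb$. The median of $W$ is at most $b$, and its variance is at most $\rho^2$ by the Gaussian Poincaré inequality. So $\mathbb EW\le Cb$.

*The estimates.* List each support point $\lceil n\pi(x)\rceil$ times, so that $V=\sum_tx_tx_t^\top\succeq nV_\pi$. The list is fixed before it is played. By Assumption 2.2, the vector $\xi=\sqrt n\,V_\pi^{1/2}V^{-1}\sum_tx_t\gamma^i_t$ therefore satisfies the hypothesis of Fact B.2. Moreover,
$$\langle\hat a^i-a^i,x\rangle=n^{-1/2}\langle\xi,V_\pi^{-1/2}x\rangle\qquad\text{for }x\in P.$$
So the error on $P$ is at most $Cb/\sqrt n$ with probability at least $1-p$. Take $n=\lceil(Cb/\eta)^2\rceil$ and a union bound over $i$. Rounding adds at most $m+R=O(d^2)$ points. ∎

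## C Proofs of Upper Bounds

Epoch $k$ has at most $k+1$ stages, because $r$ doubles from $2^{1-k}$ and no stage has $r>2$. Each of its $U+1$ probe means fails with probability at most $\delta_k$. By Lemma 3.1, applied conditionally on the past,
$$\mathbb P(\mathcal E^c)\le\sum_{k\ge0}(k+2)(U+2)\delta_k\le\delta.$$
For the rest of this section we work on $\mathcal E$.

### C.1 Proofs for §4

At a given stage, define
$$h(x)=\max\Big(\frac{g(x)}s,\frac{f(y)-f(x)}r\Big),\qquad Q=\{x\in\mathcal K:g(x)\le2s,\ f(x)\ge f(y)-r\}.$$
Let $\mathrm{err}(x)$ be the largest of $|\hat f(x)-f(x)|$ and the $|\hat g_i(x)-g_i(x)|$. Note that $h\ge0$, $r\ge s$ and $|\hat g-g|\le\mathrm{err}$.

**Lemma C.1.** For both variants, every stage satisfies the following.

1. $g(y)\le s$ and $f(y)-r\ge f^*-2s$. In particular, $y\in\mathcal K_s$. If $k\ge1$, then $g(y)\le0.51s$.
2. At every stage but the first, before the refit, $\mathrm{err}\le s(1+h)/100$ on $\mathcal K$. Consequently $\mathrm{err}(y)\le s/50$, $\mathrm{err}\le s/20$ on $P$, and $\mathrm{err}\le0.09s$ on $2y-P$.
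3. $Q\subset P\subset\mathcal K_{4s}$, and $w=2y-v$ for some $v\in Q$.
4. After step 3, $|\langle\hat a^i-a^i,x-x'\rangle|\le\kappa s$ for all $i\in[0:U]$ and $x,x'\in P$.
5. After the refit, $\mathrm{err}\le3\kappa s$ on $P$, and $\mathrm{err}\le s(1+h)/1000$ on $\mathcal K$.

Moreover, $P$ is never empty and $r$ never exceeds $2$.

**Proof.** We use induction over stages, with item 1 and the first bound of item 2 as the hypothesis. At the first stage, items 1 and 3 hold because $s=r=2$, $P=\mathcal K$ and $w=y$.

*Items 2 and 3.* Since $h(y)\le1$, we have $\mathrm{err}(y)\le s/50$. For $x\in P$,
$$g(x)\le3s+\frac{s(1+h(x))}{100},\qquad f(y)-f(x)\le r+s+\frac{s(3+h(x))}{100}.$$
Hence $h(x)\le3.01+h(x)/100$. This gives $h(x)\le4$ and $\mathrm{err}(x)\le s/20$. The displayed bounds and item 1 now give $g(x)\le4s$ and $f^*-f(x)\le4s$. Each model error is affine, so on $2y-P$ it is at most $2s/50+s/20=0.09s$.

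On $Q$ we have $h\le2$ and so $\mathrm{err}\le0.03s$. Thus $y\in Q\subset P$.

If $w=y$, take $v=y$. A point $v$ satisfying (1) lies in the first region of its epoch, so $g(v)\le1.85s$ and $f(v)\ge f(y)-0.57s$. Hence $v\in Q$ throughout the epoch.

*Item 4.* A survey gives the bound with $\kappa s/4$. If the slopes are reused, then (T1) gives $P-P\subset4(s/s^\circ)(P^\circ-P^\circ)$. The bound $\kappa s^\circ/4$ on $P^\circ$ therefore becomes $\kappa s$ on $P$.

*Item 5.* For $x\in P$, write $x-w=(x-y)+(v-y)$. The accuracy of the probe and item 4 give $\mathrm{err}(x)\le3\kappa s=s/2000$.

Now let $x\in\mathcal K$ and $h=h(x)$. If $h\le1$, then $x\in Q\subset P$. Otherwise, $x'=y+(x-y)/h$ lies in $Q$ by convexity. Each model error $e$ satisfies $e(x)=he(x')-(h-1)e(y)$, so $|e(x)|\le hs/1000$.

It remains to carry the hypothesis to the next stage, whose quantities we mark with primes. Call $x\in\mathcal K$ *admissible* if $\hat g(x)\le s/4$.

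*Rejection.* Suppose that $f(y)-f^*\le2r$. Then $h(x^*)\le2$, so item 5 shows that $x^*$ is admissible and $\hat f(x^*)\ge\hat f(y)-3r$. The stage would accept. Rejection therefore implies $f(y)-2r>f^*$. This gives item 1 for $r'=2r$, and also $r'<2$. Since $h\le2h'$, item 5 gives the first bound of item 2.

*Acceptance.* Item 5 and the conditions of step 5 give $h(z)\le3+(3+h(z))/1000$. So $h(z)\le4$, $\mathrm{err}(z)\le s/200$ and $g(z)\le0.255s=0.51s'$.

If $f(z)<f^*$, then $h(x^*)\le h(z)$. In that case $\mathrm{err}(x^*)\le s/200$ and $x^*$ is admissible, so the optimality of $z$ gives $f(z)\ge f^*-s/100$. Thus item 1 holds for $y'=z$ and $r'=s'=s/2$.

Finally, $h\le4+h'/2$. So $\mathrm{err}\le2s'(5+h'/2)/1000\le s'(1+h')/100$. ∎

**Proof of Theorem 4.1.** Put $\lambda_k=\log(1/\delta_k)$. By Lemma 3.1, epochs $0,\dots,k$ together last at most
$$N_k=C(k+1)\,d(d+\lambda_k)/s_k^2\tag{2}$$
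rounds. Also, for any $\tau\ge1$,
$$2^k\le8\tau\quad\Longrightarrow\quad k+1\le C\log(3\tau)\ \text{ and }\ \lambda_k\le C\Lambda_\tau.\tag{3}$$
If round $t$ lies in epoch $k$, then $2^k\le t\le N_k$. For $k\ge1$, the lower bound holds because $m_{k-1}\ge2^k$. Lemma C.1 gives $\ell(x_t)\le4s_k$. Solving $t\le N_k$ for $s_k$ and applying (3) with $\tau=t$ finishes the proof. ∎

### C.2 Proofs for §5

#### C.2.1 Structural properties

**Proof of Lemma 5.2.** The right inclusion follows from $P\subset\mathcal K_{4s}$.

For the left one, every $x\in y+s\Sigma$ has $f(x)\ge f(y)-s$, and $g_j(x)\le2s\iota_j$ for all $j\in J^*$. Suppose that such an $x$ is not in $P$. The segment from $y$ to $x$ lies in $y+s\Sigma$. Let $x'$ be its last point in $P$. Some inequality defining $P$ is tight at $x'$ and fails just beyond it. This inequality is either the reward inequality or has its index in $J(P)\subset J^*$.

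It is not a known constraint of $J^*$, since those hold along the whole segment. By Lemma C.1(2), the unknown constraints of $J^*$ have $\hat g_j(x')\le2.05s<3s$. Likewise $\hat f(y)-\hat f(x')\le1.07s<r+s$. This exhausts the possibilities, a contradiction. ∎

**Proof of Lemma 5.4.** The set of $s$ in the definition of $\Delta$ is closed by compactness. It excludes $0$, because $\mathcal K_0=\{x^*\}$. It contains $2$: a vertex of $\mathcal K$ other than $x^*$ is determined by its tight known constraints, so one of these is not in $J^*$. Thus $0<\Delta\le2$.

Fix $u\in\Sigma$. Let $\tau_0\le\infty$ be the first $\tau\ge0$ at which $g_j(x^*+\tau u)\ge-\iota_j\tau$ for some $j\notin J^*$. For finite $\tau\le\tau_0$, the point $x^*+\tau u$ lies in $\mathcal K_\tau$. Hence $\tau_0\ge\Delta$, and $\mathcal K_s=x^*+s\Sigma$ for $s\le\Delta$. In particular, $\Sigma$ is bounded and $L\Delta\le2$. So $1+L\le4/\Delta$.

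Now let $|J^*|=d$, and let $j\notin J^*$ attain $\Delta$. The function $s\mapsto\max_{\mathcal K_s}g_j+\iota_js$ is affine on $[0,\Delta]$. It is negative before $\Delta$ and non-negative at $\Delta$, so it vanishes at $\Delta$. The maximum over $\mathcal K_\Delta$ is attained at a vertex $x$. Since $\Sigma$ is defined by $d+1$ inequalities, at least $d-1$ indices $i\in J^*$ have $g_i(x)=\iota_i\Delta$. Together with $j$, any $d-1$ of them form a suboptimal index set $I$ of size $d$ such that
$$x\in\mathcal K_\Delta,\qquad|g_i(x)|\le\iota_i\Delta\quad\forall i\in I.\tag{4}$$

Each of the three gaps that [CGS22, §5.2] assigns to $I$ is a maximum of ratios $\sigma/(1+\|\pi\|_1)$. Here one optimises the reward, or one constraint function, subject to known inequalities and to equalities indexed by a subset of $I$. The number $\sigma$ is the amount by which the optimum misses $f^*$, or misses that constraint's level. The vector $\pi$ consists of optimal multipliers for the unknown equalities.

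By weak duality and (4), the point $x$ misses the same target by at least $\sigma-\Delta\|\pi\|_1$. By (4) again, it misses by at most $\Delta$. So every such ratio is at most $\Delta$, and $\Xi\le\Delta$. ∎

**Proof of Lemma 5.5.** Since $\Xi_*\le2$, we have $k_0\ge1$. Every stage from epoch $k_0$ onwards has $4(1+L)s<\Delta$. We prove three claims about these stages.

*(a) $J(P)\subset J^*$.* If $j\in J(P)$, then by Lemma C.1 some $x\in P\subset\mathcal K_{4s}$ has $g_j(x)\ge0$. As $4s<\Delta$, this forces $j\in J^*$. By Lemma 5.2, it follows that
$$y+s\Sigma\subset P\subset x^*+4s\Sigma.\tag{5}$$

*(b) If (T2) holds, then $J^\circ\subset J^*$.* Let $x=2y-q$ be the witness, with $q\in P$. Lemma C.1(2) gives $g(x)\le2s$, and $g_j(x)\ge-2s\iota_j$ for $j\in J^\circ$. Also,
$$f(x)=2f(y)-f(q)\ge2(f^*-s)-(f^*+4Ls).$$
So $x\in\mathcal K_{\bar s}$ for $\bar s=4(1+L)s<\Delta$, and $g_j(x)\ge-\iota_j\bar s$ for all $j\in J^\circ$. The definition of $\Delta$ gives the claim.

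*(c) If a reference exists and $J^\circ\subset J^*$, then the test passes.* Apply Lemma 5.2 to the stage that stored the reference. It shows that $P^\circ$ contains a translate of $s^\circ\Sigma$. With (5), this gives (T1).

Next, $y\in\mathcal K_s$ implies $y-x^*\in s\Sigma$. By (5), $2y-x^*\in P$, which means that $x^*\in2y-P$. Hence $\mathrm{err}(x^*)\le0.09s$, and $x^*$ is a witness for (T2).

Consider now the first stage of epoch $k_0$. If the test passes, then $J^\circ\subset J^*$ by (b). If it fails, the new reference has this property by (a). By (c), the test passes at every later stage. ∎

#### C.2.2 Regret bounds

**Proof of Theorem 5.6.** The minimality of $k_0$ gives $s_{k_0}\ge\Xi_*/8$, so (3) applies with $\tau=2/\Xi_*$. By (2), epochs $0,\dots,k_0$ last at most $N_{k_0}\le t_0/2$ rounds. Their total loss is at most
$$\sum_{k\le k_0}4s_kN_k\le CH/\Xi_*.\tag{6}$$

By Lemma 5.5, all later rounds are probes. Let round $t$ be the $t'$-th of these, and let it lie in epoch $k$. Then $t'\le\sum_{j\le k}m_j\le C\lambda_k/s_k^2$. By (3),
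$$s_k\le C\sqrt{\Lambda_t/t'}.\tag{7}$$
The action is $y\in\mathcal K_{s_k}$. For $t>t_0$ we have $t'\ge t/2$, which gives the first claim. Summing (7) over $t'\le T$ and adding (6) gives the second. ∎

**Proof of Theorem 5.7.** Let $D=\{u:\langle a^j,u\rangle\le0\ \forall j\in J^*\}$. Since $\Sigma$ is bounded, $\langle\theta^*,u\rangle<0$ on $D\setminus\{0\}$. So $D$ contains no line, and the $d$ active normals are linearly independent.

Let $\bar u$ solve $\langle a^j,\bar u\rangle=\iota_j$ for $j\in J^*$. Then $-\bar u\in D$ and $\Sigma\subset\bar u+D$. It follows that $\bar u\in\Sigma$ and $\langle\theta^*,\bar u\rangle=L$.

*(a)* Consider the accepting stage of an epoch $k\ge k_0$. By (5) and Lemma C.1(4),
$$|\langle\hat a^i-a^i,u-u'\rangle|\le\kappa\qquad\text{for all }u,u'\in\Sigma.\tag{8}$$
For $u\in D\setminus\{0\}$, both $0$ and $u/|\langle\theta^*,u\rangle|$ lie in $\Sigma$. Therefore
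$$|\langle\hat a^0-\theta^*,u\rangle|\le\kappa|\langle\theta^*,u\rangle|\qquad\text{for all }u\in D.\tag{9}$$

The point $q=x^*+s\bar u/8$ lies in $\mathcal K_{s/8}$ by Lemma 5.4, and $q-y\in s(\Sigma-\Sigma)$. By (8) and Lemma C.1(5), $\mathrm{err}(q)\le4\kappa s$. So $q$ is admissible, and $\hat f(z)\ge\hat f(q)$.

Since $z\in\mathcal K_s$, we can write $z=x^*+su$ with $u\in\Sigma$. Applying (9) to $u-\bar u$ and to $-\bar u$ gives
$$(1-\kappa)\langle\theta^*,\bar u-u\rangle\le\langle\hat a^0,\bar u-u\rangle\le\tfrac78\langle\hat a^0,\bar u\rangle\le\tfrac78(1+\kappa)L\le(1-\kappa)L.$$
Thus $\langle\theta^*,u\rangle\ge0$, that is, $f(z)\ge f^*$. So no action after epoch $k_0$ is inefficient, and (6) bounds the total inefficiency.

A later epoch contributes to the relaxed regret only if $s_k>\epsilon$. By (3), these epochs contribute at most $\sum_{k:s_k>\epsilon}m_ks_k\le C\Lambda_{1/\epsilon}/\epsilon$.

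*(b)* Suppose that $v$ and $w$ satisfy (1). By Lemma C.1, $\mathrm{err}(w)\le0.09s$, so $g(w)=0$. Also $v\in Q\subset\mathcal K_{2s}$, so
$$f(w)=2f(y)-f(v)\ge f^*-2(1+L)s.$$

We show that such a pair exists in every epoch $k\ge k_0$. Take $v=y+s\bar u$ and $w=y-s\bar u$. By (5), $v$ lies in the first region of the epoch. Its active unknown constraints are at most $1.51s$, and its inactive ones are negative because $4s<\Delta$. Also $f(v)\ge f(y)$. With Lemma C.1(2), these facts give the first two conditions of (1).

At $w$, the active known constraints hold, the active unknown ones are at most $-0.49s$, and $f(w)\ge f^*-(1+L)s$. Hence
$$w\in x^*+(1+L)s\Sigma=\mathcal K_{(1+L)s}.$$
Since $(1+L)s<\Delta$, the inactive unknown constraints at $w$ are below $-s$. So $\hat g_i(w)\le-0.4s$ for all $i\in[1:U]$, which gives the last condition of (1).

The bound (7) also holds for this variant, and gives the round-wise claims. Every action of epoch $k$ violates the constraints by at most $4s_k$, so (6) bounds the total violation. ∎

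## D Lower Bounds

### D.1 Proof of Theorem 5.8

*The family.* Let $\omega=1/(2\sqrt U)$ and $\mathcal K=[0,\frac12]\times[-\omega,\omega]^U$, with coordinates $x^0,\dots,x^U$. For $\mu\in[0,\omega/2]^U$, take
$$\theta^*=(\tfrac12,\omega,\dots,\omega),\qquad g_i(x)=x^i/2-\mu_ix^0,$$
with independent standard Gaussian noise. The unique optimum is $(\frac12,\mu)$, and exactly $d$ constraints are active there.

Every $u\in\Sigma$ has $u^0\le0$ and $u^i\le2$. Hence $L\le\sqrt U$, and the reward inequality gives $\|u\|_\infty\le4U$. The inactive faces of the box are at distance at least $\omega/2$ from the optimum. So $\Delta\ge\omega/(8U)$ and $\Xi_*\ge1/(32U^2)$.

We may give the learner independent samples $Y_{i,t}\sim N(\mu_i,4)$ in place of its feedback. Indeed, it can simulate the $i$-th safety feedback as $x^i/2-x^0Y_{i,t}+N(0,1-4(x^0)^2)$, and the reward does not depend on $\mu$.

*A multiscale inequality.* Take times $t_1<\dots<t_n$ and numbers $\epsilon_j\ge c_{t_j}$, with $\epsilon_{j+1}\le\epsilon_j/100$ and $51\epsilon_1\le\omega/2$. We claim that
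$$\sum_{j\le n}\exp(-313\,t_j\epsilon_j^2)\le16\delta/U.\tag{10}$$

Draw independent fair bits $b_{ij}$, and set $\mu_i=\sum_j50\epsilon_jb_{ij}$. The terms beyond level $j$ add up to at most $\epsilon_j$. Define
$$X_{ij}=x^i_{t_j}-\sum_{l<j}50\epsilon_lb_{il},\qquad S_j=\{i:X_{ij}>3\epsilon_j\},\qquad B_j=\{i:b_{ij}=1\}.$$

If $\ell(x_{t_j})\le\epsilon_j$, then $x_{t_j}^i\le\mu_i+2\epsilon_j$ for all $i$, and $\sum_i(\mu_i-x^i_{t_j})\le2U\epsilon_j$. The numbers $50\epsilon_jb_{ij}+3\epsilon_j-X_{ij}$ are then non-negative, and their sum over $i$ is at most $5U\epsilon_j$. This implies the event
$$A_j=\{S_j\subset B_j\ \text{ and }\ |B_j\setminus S_j|\le U/10\}.$$
Therefore $\mathbb P(\bigcap_jA_j)\ge1-\delta$.

The events $F_{ij}=\bigcap_{l<j}A_l\cap\{S_j\setminus B_j=\{i\}\}$ are disjoint, and each lies outside $\bigcap_jA_j$. So their probabilities sum to at most $\delta$.

Let $G_{ij}=\bigcap_{l\le j}A_l\cap\{i\in S_j\}$. Flip $b_{ij}$ from $1$ to $0$, keeping fixed the other bits, the learner's randomness and the samples up to time $t_j$. This leaves $S_j$ and $A_1,\dots,A_{j-1}$ unchanged, so it maps $G_{ij}$ injectively into $F_{ij}$. With $Z_{ij}=\sum_{t\le t_j}(Y_{i,t}-\mu_i)$, the flip multiplies the density by
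$$\exp\big(-t_j(50\epsilon_j)^2/8-50\epsilon_jZ_{ij}/4\big).$$
Hence $\mathbb P(F_{ij})\ge e^{-313t_j\epsilon_j^2}\,\mathbb P(G_{ij},Z_{ij}\le0)$.

The expected number of $i\in B_j$ with $Z_{ij}\le0$ is $U/4$. On $A_j$, at most $U/10$ of them lie outside $S_j$. So
$$\sum_i\mathbb P(G_{ij},Z_{ij}\le0)\ge U\big(\tfrac14-\tfrac1{10}-\delta\big)\ge U/16.$$
Summing over $i$ and $j$ proves (10).

*Conclusion.* For large $t$, take $n=1$, $t_1=t$ and $\epsilon_1=c_t$. This gives $313\,tc_t^2\ge\log(U/(16\delta))\ge\frac15\log(U/\delta)$.

Next, suppose that $313\,tc_t^2\le\log\log t$ for all large $t$. Take $t_j=10^{5(j+j_0)}$ with $j_0$ large, and $\epsilon_j^2=\log\log t_j/(313t_j)$. The left side of (10) becomes $\sum_{j\le n}1/\log t_j$, which is unbounded in $n$. This is a contradiction. ∎

### D.2 Proof of Proposition 4.2

*(a)* Suppose that such an envelope exists. Fix a large $t$ and put $\epsilon=c_t$. Let $r_j=8^j\sqrt\epsilon$ for $j\in[1:n]$, where $n$ is the largest index with $r_n\le1$. Then $n=\Omega(\log t)$.

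Instance $j$ has $\theta^*=-1$, $\alpha=-2\epsilon$ and $a=-2\epsilon/r_j$, so its optimum is $r_j$. On this instance the envelope requires $x_\tau\le r_j+c_\tau$ for all $\tau$, and $x_t\ge r_j/2$.

For $j<n$, let $T_j$ be the first $\tau$ with $x_\tau>r_j+c_\tau$. The event $\{T_j\le t\}$ has probability at most $\delta$ on instance $j$. It has probability at least $1-\delta$ on instance $n$, since $r_n/2>r_j+\epsilon$. Apply the chain rule and data processing for relative entropy to the transcript that ends with the action of round $T_j\wedge t$. This gives
$$1\le\frac{2\epsilon^2}{r_j^2}\,\mathbb E_n\sum_{\tau<T_j\wedge t}x_\tau^2.$$

For $\tau<T_j$ we have $x_\tau\le2r_j$ or $x_\tau\le2c_\tau$. Summing a geometric series in each case gives $\sum_{j:\tau<T_j}x_\tau^2/r_j^2\le5+c_\tau^2/\epsilon$. Therefore
$$n-1\le10\epsilon^2t+2\epsilon\sum_{\tau\le t}c_\tau^2=o(\log t),$$
a contradiction.

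*(b)* Suppose that $c_t\to0$ is an envelope. Choose $t_1$ such that $c_t<1/4$ for $t\ge t_1$, and put $\eta=1/(8\sqrt{t_1})$. Choose $t_2\ge t_1$ such that $c_t<2\eta$ for $t\ge t_2$. Consider the instances
$$\theta^*=(\tfrac12,\pm\eta,\mp\eta),\qquad a=(\beta,0,0),\qquad\alpha=0.$$

If $\beta=0$, then with probability at least $1-\delta$ only $e_1$ is played from round $t_1$ onwards. Fix $\beta>0$ so small that, for either sign, it changes the law of the first $t_2$ actions by at most $\delta$ in total variation. For this $\beta$, with probability at least $1-3\delta$, the envelope holds and only $e_1$ is played in rounds $t_1,\dots,t_2$.

On that event the learner eventually leaves $e_1$, since $c_t$ falls below $\beta$. When it first does so, it plays the better of $e_2$ and $e_3$. So the first action other than $e_1$ from round $t_1$ onwards reveals the sign with probability at least $13/16$. Its laws under the two signs must differ by at least $5/8$ in total variation.

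Before this action, however, at most $t_1$ observations depend on the sign. The relative entropy between the two stopped transcripts is thus at most $2\eta^2t_1=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. This is a contradiction. ∎
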